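# A Tight Trade-off between Upload and Offline Preparation for Private Distributed Cardinality Estimation with Colluding Parties

Claude

*Autonomous unpublished manuscript*

## Abstract

The DP-DICE protocol of Wang et al. lets $d$ data holders estimate the size of the union of their sets with the help of $c$ computation parties. Its main costs are the holders' uploads and the correlated randomness prepared offline. We determine how far these costs can be reduced when the online phase is information-theoretic and holders may collude with computation parties.

Fix $c\ge2$ and let $d>c$. Suppose that each holder sends $M$ bits, the offline phase deals $T\le M$ bits, and the union has at most $N$ elements, where $N$ is public and exceeds a large constant times $M$. Require $(\varepsilon,\delta)$-differential privacy, with $\varepsilon\le1$ and $\delta\le1/N$, against every semi-honest coalition that omits one holder and one computation party. We prove that the optimal error $\alpha N$ satisfies
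$$
\frac1\alpha=\Theta\!\left(1+\varepsilon^{c-1}\sqrt M+\begin{cases}\min\{\sqrt T,\ \varepsilon\sqrt{TM}\},&c=2,\\ \min\{\sqrt T,\ \varepsilon T\},&c\ge3\end{cases}\right).
$$
The lower bound allows any number of rounds and unlimited communication by the computation parties. For $c\ge3$, an offline cost of order $\alpha^{-2}+(\alpha\varepsilon)^{-1}$, as in DP-DICE, is therefore necessary unless the upload grows to order $\alpha^{-2}\varepsilon^{-2(c-1)}$. For $c=2$, a new protocol exchanges one cost for the other at the optimal rate.

## 1 Introduction

Private distributed cardinality estimation (PDCE) asks for the size of the union of several sets without exposing whether any one element is present. In the architecture of Hu et al. [2] and Wang et al. [1], the $d$ *data holders* (DHs) delegate the work to $c$ *computation parties* (CPs), only one of which need be honest. Two costs motivate this paper.

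**Sketch Upload.** A DH may be a router or a tag reader with little bandwidth. We write $M$ for the number of bits that it sends.

**Offline Preparation.** CPs can add secret-shared sketches locally, but removing duplicates is nonlinear. Frameworks such as SPDZ [3] pay for nonlinear operations with correlated randomness prepared in advance. We write $T$ for its total length.

The DP-DICE protocol [1] runs one secure zero test for every cell of a sketch. For relative error $\alpha$ and privacy parameter $\varepsilon$, both of its costs scale as $\alpha^{-2}+(\alpha\varepsilon)^{-1}$. Its zero tests hide the merged sketch completely, although the estimate is only required to be differentially private. One might therefore hope to leak a little during the computation, or upload a little more, and save most of the preparation.

The lower bounds that we know of leave this open. Bounds on correlated randomness for secure function evaluation [6] do not allow differentially private leakage. The two-party bound of McGregor et al. [4] allows it, but only forces an error of order $\sqrt N$ on $N$ elements, which is far below the error of a small sketch.

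We settle the question up to factors depending only on $c$, in the model of Section 2. There the online phase is information-theoretic, $d>c$, DHs may collude with CPs, and error is measured relative to a large public bound on the cardinality. Our contributions are as follows.

- We prove that for $c\ge3$ there is no gradual exchange between the two costs. A small error $\alpha$ requires either $M,T=\Omega(\alpha^{-2}+(\alpha\varepsilon)^{-1})$ or $M=\Omega(\alpha^{-2}\varepsilon^{-2(c-1)})$. Both alternatives are attained.
- We show that two CPs behave differently. For $\varepsilon\le\alpha$, a new protocol attains $MT=O((\alpha\varepsilon)^{-2})$ for every $T$ of order between $\alpha^{-2}$ and $(\alpha\varepsilon)^{-1}$, and we prove this optimal.
- We introduce a matrix potential that limits what an interactive protocol learns about a multiparty correlation. It tolerates the adaptive removal of coordinates, which lets us charge separately for the coordinates on which offline material is spent.

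## 2 Problem Formulation

### 2.1 PDCE Problem

DH $j\in\{1,\ldots,d\}$ holds a set $S_j\subseteq U$, and $n=|\bigcup_jS_j|$. A public integer $N\le|U|$ is given. A protocol has *error* $\alpha$ if its output $\hat n$ satisfies
$$P(|\hat n-n|\le\alpha N)\ge2/3\qquad\text{whenever }n\le N.$$
Our lower bound uses this guarantee only for $N/2\le n\le N$. It therefore also applies to protocols with relative error $\alpha$ that are not told $N$.

Throughout, $c\ge2$, $d>c$, $0<\varepsilon\le1$ and $0\le\delta\le1/N$. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ hide factors that depend only on $c$.

### 2.2 Threat Model and Privacy Goals

- **Assumption 1.** The parties follow the protocol and are computationally unbounded. They have private coins and a free public random string $\omega$, which includes any hash functions.
- **Assumption 2.** An offline dealer gives each party a private string. These strings may be arbitrarily correlated with each other and with $\omega$, but are independent of the inputs and private coins. Their concatenation $R$ has at most $T$ bits.
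- **Assumption 3.** Online, the parties exchange bits over private channels according to a fixed finite schedule. Each DH sends at most $M\ge1$ bits in total. The number of rounds and the number of bits sent by CPs are unrestricted. Finally, a CP sends $\hat n$ to everyone.
- **Assumption 4.** The adversary sees the joint view of a coalition that omits at least one CP and at least $h$ DHs. Here $h$ is any given integer with $1\le h\le(d-1)/c$.

The goals are:

- **Target 1.** The view of every such coalition is $(\varepsilon,\delta)$-differentially private with respect to adding or removing one element of the set of a DH outside it.
- **Target 2.** The error is as small as possible. We denote its infimum by $\alpha^*(M,T)$.

Wang et al. consider corrupted CPs and curious DHs separately, whereas Assumption 4 lets them pool their views. Some such assumption is needed for a lower bound on $T$, since a DH that never colludes could act as the dealer. Their corrupted CPs may also deviate from the protocol. That can only make the task harder, so our lower bound covers it, but our protocols are analyzed only for semi-honest parties.

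## 3 Preliminaries

We first review DP-DICE, then collect standard tools, and finally describe the obstacles to a lower bound.

### 3.1 DP-DICE Protocol

The sketch of [1] has $w$ levels of $m$ bits, with sampling rates that decrease geometrically. The DHs secret-share their sketches. The CPs add them, test all $mw$ sums for zero, and publish a noisy count of the zeros. This count has sensitivity one and standard deviation $\Theta(\sqrt m)$, and it moves by about $m$ when $n$ doubles. Noise of standard deviation $\sigma$ therefore gives relative error of order $1/\sqrt m+\sigma/m$. Up to a logarithmic factor in $1/\delta$, one needs $m$ of order $\alpha^{-2}+(\alpha\varepsilon)^{-1}$.

### 3.2 Differential Privacy and Information

A view $V$ is $(\varepsilon,\delta)$-differentially private [7] if its laws $P,P'$ on neighboring inputs satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

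**Lemma 1.** *If $x$ is a uniform sign and $V$ is $(\varepsilon,\delta)$-differentially private in $x$, then $\mathbb E\big(|\mathbb E[x\mid V]|-\varepsilon/2\big)_+\le\delta$.*

*Proof.* Let $p_\pm$ be the densities of $V$ given $x=\pm1$, and let $\beta=\tanh(\varepsilon/2)\le\varepsilon/2$. Since $(1+\beta)/(1-\beta)=e^\varepsilon$,
$$\mathbb E\big(|\mathbb E[x\mid V]|-\beta\big)_+=\frac{1-\beta}2\int\big[(p_+-e^\varepsilon p_-)_++(p_--e^\varepsilon p_+)_+\big]\le\delta.\qquad\square$$

We measure information in nats. For a sign $x$, Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[x\mid Y,Z]-\mathbb E[x\mid Z]\big)^2\le2I(x;Y\mid Z).\tag{1}$$

### 3.3 Matrices and Secure Circuits

We write $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product. By the Schur product theorem, $A\preceq A'$ and $B\succeq0$ imply $A\circ B\preceq A'\circ B$. On positive definite matrices, inversion reverses $\preceq$ and is convex with respect to it [9].

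With Beaver triples [8], $c$ parties can evaluate a circuit of XOR, NOT and AND gates using $3c$ dealt bits per AND gate. The view of any semi-honest coalition can be simulated perfectly from its inputs and the output.

### 3.4 Challenges

- **Challenge 1. Small messages can concern many elements.** Privacy limits the information revealed about a set to about $\varepsilon^2N$, and the upload limits it to $M$. We need the two restrictions to multiply, with a further factor $\varepsilon^2$ for each additional CP.
- **Challenge 2. Preparation separates independence from privacy.** Independent inputs remain independent given the transcript and $R$, but need not remain private. Given the transcript alone they are private, but need not be independent. The term $(\alpha\varepsilon)^{-1}$ requires both properties.

## 4 Our Method

Put $t=\min\{T,M\}$ and
$$
F=1+\varepsilon^{c-1}\sqrt M+\begin{cases}\min\{\sqrt t,\ \varepsilon\sqrt{tM}\},&c=2,\\ \min\{\sqrt t,\ \varepsilon t\},&c\ge3.\end{cases}
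$$

**Theorem 2.** *For every $c\ge2$ there is a constant $\lambda_c$ such that, in the model of Section 2, $\alpha^*(M,T)=\Theta(1/F)$ whenever $N\ge\lambda_cM$. The upper bound is attained with $\delta=0$, $h=1$, and a single message from each DH to each CP.*

Section 4.1 develops the potential, Section 4.2 proves the lower bound, and Section 4.3 gives the protocols.

### 4.1 Our Matrix Potential

**Definition.** Let $A$ be a finite set, and let $\nu$ be a distribution on $\{\pm1\}^A$ with mean $a$ and covariance $C$. Define
$$G=(I+C)^{-1},\qquad L=aa^\top+(C-I)^2G=\mathbb E_\nu[xx^\top]-3I+4G.\tag{2}$$
The two expressions for $L$ agree because $(z-1)^2/(z+1)=z-3+4/(z+1)$. For the uniform distribution, $L=0$. The entry $L_{ii}$ will measure what has been revealed about coordinate $i$.

**Lemma 3.**

*(a) $L\succeq aa^\top$, $0\preceq G\preceq I$, $L_{ii}\le2$, and $(G-I/2)^2\preceq L/4$.*

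*(b) As functions of $\nu$, the matrix $L-4G$ is affine and $L$ is convex with respect to $\preceq$.*

*(c) Order $A$ uniformly at random, and let $x_{\prec i}$ denote the coordinates that precede $i$. Then $L_{ii}\le4\,\mathbb E\big(\mathbb E_\nu[x_i\mid x_{\prec i}]\big)^2$, with the outer expectation taken over $x$ and the order.*

*Proof.* The first three claims in (a) follow from (2). For the last, $(2G-I)^2=(C-I)^2G^2\preceq(C-I)^2G\preceq L$.

For (b), the covariance is concave in $\nu$, so $G$ is convex by Section 3.3. Now use the second expression in (2).

For (c), let $C'$ be the covariance of the coordinates other than $i$, and let $\gamma$ be their vector of covariances with $x_i$. Put $u=(I+C')^{-1}\gamma$, $r=\gamma^\top u$ and $z=a_i^2+r$. The Schur complement formula gives $G_{ii}=1/(2-z)$. Since $0<G_{ii}\le1$, we have $z\le1$, and hence
$$L_{ii}=-2+\frac4{2-z}\le2z.$$
Let $J$ contain each of the other coordinates independently with probability $1/2$, and put $\ell_J=2\sum_{j\in J}u_jx_j$. Then
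$$\mathbb E_J\operatorname{Cov}(x_i,\ell_J)=r,\qquad \mathbb E_J\operatorname{Var}\ell_J=u^\top C'u+\sum_ju_j^2C_{jj}\le r.$$
Since $\operatorname{Var}\mathbb E[x_i\mid x_J]\ge2\operatorname{Cov}(x_i,\ell_J)-\operatorname{Var}\ell_J$, it follows that $\mathbb E(\mathbb E[x_i\mid x_J])^2\ge z$.

Generate the order from independent uniform labels in $[0,1]$, and let $J$ consist of the other coordinates with labels below $1/2$. With probability $1/2$, independently of $J$, the label of $i$ exceeds $1/2$, and then all of $J$ precedes $i$. Thus $\mathbb E(\mathbb E[x_i\mid x_{\prec i}])^2\ge z/2\ge L_{ii}/4$. $\square$

**Evolution under Interaction.** Consider martingales $\nu^{(0)}(s),\ldots,\nu^{(c)}(s)$, $s=0,1,\ldots$, with respect to a filtration $(\mathcal F_s)$, whose values are distributions on $\{\pm1\}^A$. Assume that they start uniform and are almost surely eventually constant. Assume also that only one of them moves at each step, and that its index is determined by the past. Define $a^{(l)},G^{(l)},L^{(l)}$ from $\nu^{(l)}$, and put
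$$K=L^{(0)}\circ\cdots\circ L^{(c)}.$$
Let $K^{(j)}$ be the same product with the factor $L^{(j)}$ omitted.

**Theorem 4.** *Let $\tau_i\in\{1,2,\ldots,\infty\}$, $i\in A$, be stopping times. Put $H=\{i:\tau_i<\infty\}$ and $D=\sum_{j=0}^c\sum_{i\in A}K^{(j)}_{ii}(\tau_i)$. Then*
$$\mathbb E\Big|\sum_{i\notin H}\prod_{l=0}^ca_i^{(l)}(\infty)\Big|\le\sqrt{5\,\mathbb ED}+(1+2\sqrt{c+1})\,\mathbb E\sum_{i\in H}\sqrt{K_{ii}(\tau_i)}.$$

*Proof.* We first show that
$$Q=K-4\sum_jG^{(j)}\circ K^{(j)}$$
is a supermartingale with respect to $\preceq$. Suppose that $\nu^{(l)}$ moves. The part
$$K-4G^{(l)}\circ K^{(l)}=(L^{(l)}-4G^{(l)})\circ K^{(l)}$$
is affine in $\nu^{(l)}$. For $j\ne l$, the matrix $G^{(j)}\circ K^{(j)}$ is the entrywise product of $L^{(l)}$ with a positive semidefinite matrix that does not move, so it is convex in $\nu^{(l)}$. Hence $Q$ is concave in $\nu^{(l)}$, as required.

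Let $\chi_s$ be the indicator vector of $\{i:\tau_i>s\}$, and put
$$D_s=\sum_j\sum_iK^{(j)}_{ii}(\min\{s,\tau_i\}).$$
By Lemma 3(b), $D_s$ is a bounded submartingale, so $\mathbb E[D\mid\mathcal F_s]\ge D_s$. Write
$$\tilde G^{(j)}=G^{(j)}-I/2,\qquad \tilde Q=K-4\sum_j\tilde G^{(j)}\circ K^{(j)}=Q+2\sum_jI\circ K^{(j)}.$$
Our potential is
$$\Psi_s=\chi_s^\top\tilde Q(s)\chi_s-2D_s+5\,\mathbb E[D\mid\mathcal F_s].$$
Let $\Psi_s^-$ be the same expression with $\chi_{s-1}$ in place of $\chi_s$. Since $\tilde G^{(j)}\preceq I/2$,
$$\Psi_s\ge\chi_s^\top K(s)\chi_s+D_s,\qquad \Psi_s^-\ge\chi_{s-1}^\top K(s)\chi_{s-1}+D_s.\tag{3}$$
In particular, both are nonnegative.

*A step of the martingales.* The difference $\Psi_s^--\Psi_{s-1}$ equals $\chi_{s-1}^\top(Q(s)-Q(s-1))\chi_{s-1}$ plus a martingale increment. By Jensen's inequality,
$$\mathbb E\sqrt{\Psi_s^-}\le\mathbb E\sqrt{\Psi_{s-1}}.\tag{4}$$

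*Removal of coordinates.* Evaluate all matrices at time $s$. Write $\chi=\chi_{s-1}$, $\chi'=\chi_s$ and $\kappa_s=\sum_{i:\tau_i=s}\sqrt{K_{ii}}$. The triangle inequality for the seminorm defined by $K$, together with (3), gives
$$\chi'^\top K\chi'-\chi^\top K\chi\le2\kappa_s\sqrt{\Psi_s^-}+\kappa_s^2.$$
By Lemma 3(a), row $i$ of $\tilde G^{(j)}$ has Euclidean norm at most $\frac12(L_{ii}^{(j)})^{1/2}$. Moreover $(K^{(j)}_{ii'})^2\le K^{(j)}_{ii}K^{(j)}_{i'i'}$ and $L^{(j)}_{ii}K^{(j)}_{ii}=K_{ii}$. By Cauchy–Schwarz, replacing $\chi$ by $\chi'$ changes the quadratic form of $\tilde G^{(j)}\circ K^{(j)}$ by at most
$$2\sum_{i:\tau_i=s}\sum_{i'}\chi_{i'}\big|\tilde G^{(j)}_{ii'}K^{(j)}_{ii'}\big|\le\kappa_s\Big(\sum_{i'}\chi_{i'}K^{(j)}_{i'i'}\Big)^{1/2}.$$
The sum of these bounds over $j$ is at most $\kappa_s\sqrt{(c+1)D_s}$. Using (3) again,
$$\Psi_s\le\Psi_s^-+(2+4\sqrt{c+1})\,\kappa_s\sqrt{\Psi_s^-}+\kappa_s^2,$$
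and therefore
$$\sqrt{\Psi_s}\le\sqrt{\Psi_s^-}+(1+2\sqrt{c+1})\,\kappa_s.\tag{5}$$

Initially $\tilde Q=0$ and $D_0=0$, so $\mathbb E\sqrt{\Psi_0}\le\sqrt{5\,\mathbb ED}$. Also $K\succeq vv^\top$ for $v=a^{(0)}\circ\cdots\circ a^{(c)}$, so (3) gives $\sqrt{\Psi_s}\ge|\chi_s^\top v(s)|$. Sum (4) and the expectation of (5) over $s$, and apply bounded convergence. $\square$

### 4.2 Our Lower Bound

**Grouping the Parties.** Group $0$ consists of DH $c+1$ alone. For $1\le l\le c$, group $l$ contains CP $l$ and DH $l$. The remaining DHs receive empty sets and are distributed so that each of groups $1,\ldots,c$ contains at least $h$ DHs.

Identify $N$ elements of $U$ with $\{1,\ldots,N\}$. The distinguished DH of group $l$ receives the set $\{i:x_i^{(l)}=-1\}$, where $x^{(l)}\in\{\pm1\}^N$. Let $R_l$ be the offline material of group $l$, and let $\Pi$ be the sequence of all bits sent between different groups. It determines $\hat n$.

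For $l\ge1$, the parties outside group $l$ form an admissible coalition, and they see all of $\Pi$. Hence
$$V_l=(\omega,\Pi,(R_j)_{j\ne l})\ \text{ is }(\varepsilon,\delta)\text{-differentially private in each bit of }x^{(l)}.\tag{6}$$
We use no privacy for group $0$.

**From Cardinality to Correlation.**

**Lemma 5.** *Suppose that the protocol has error $\alpha$, where $\sqrt{3/N}\le\alpha\le2^{-c-1}/12$. Then one can choose $A\subseteq\{1,\ldots,N\}$ and fix all input bits outside $A$ so that, with independent uniform input bits on $A$,*
$$\Lambda:=\mathbb E\big|\mathbb E[\Phi\mid\omega,\Pi]\big|\gtrsim\frac1\alpha,\qquad\text{where }\ \Phi=\sum_{i\in A}\prod_{l=0}^cx_i^{(l)}.$$

*Proof.* Let $P_\rho$ be the distribution on $\{\pm1\}^{c+1}$ with mass function $2^{-c-1}(1+\rho\prod_ly_l)$. Draw the $N$ tuples $(x_i^{(0)},\ldots,x_i^{(c)})$ independently from $P_\rho$. Then
$$\mathbb En=N\big(1-2^{-c-1}(1+\rho)\big),\qquad\operatorname{Var}n\le N/4.$$
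Thus $|n-\mathbb En|\le\alpha N$ with probability at least $11/12$. For $0\le\rho\le1/2$, this event implies $n\ge N/2$.

Put $\rho_1=6\cdot2^{c+1}\alpha\le1/2$. The means at $\rho=0$ and $\rho=\rho_1$ differ by $6\alpha N$. Let $f$ indicate that $\hat n$ lies below their midpoint. Then $\mathbb E_{\rho_1}f\ge7/12$ and $\mathbb E_0f\le5/12$. So the derivative of $\mathbb E_\rho f$ is at least $1/(6\rho_1)$ at some $\rho\in(0,\rho_1)$.

Now $P_{\rho+(1-\rho)\zeta}=\rho P_1+(1-\rho)P_\zeta$. Let $A$ be the random set of coordinates drawn from the second component. Differentiating at $\zeta=0$ gives
$$\mathbb E[f\Phi]\ge\frac{1-\rho}{6\rho_1}\ge\frac1{12\rho_1},$$
where the bits on $A$ are uniform. Fix $A$ and the bits outside it so that this inequality still holds. Since $f$ is a function of $\Pi$ with values in $\{0,1\}$, we have $\mathbb E[f\Phi]\le\Lambda$. $\square$

From now on we use this input distribution and restrict all vectors to $A$.

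**Posterior Distributions.** Given the inputs, $\omega$ and $R$, the probability of a prefix of $\Pi$ is a product of one factor per group. The factor of group $l$ depends only on $x^{(l)},\omega,R_l$ and the prefix, and it changes only when that group sends a bit.

Given $\omega$, $R$ and the prefix, the vectors $x^{(l)}$ are therefore independent, and their posteriors $\nu^{(l)}$ satisfy the assumptions of Theorem 4. Quantities written without a time refer to the end of the protocol. Then $a^{(l)}$ is a function of $(\omega,\Pi,R_l)$, and
$$\mathbb E[\Phi\mid\omega,\Pi,R]=\sum_{i\in A}\prod_{l=0}^ca_i^{(l)}.\tag{7}$$

**Lemma 6.** *Let $X=\min\{12+17T,\ 6M\}$. Then*
$$\mathbb E\operatorname{tr}L^{(l)}\le6M\quad(0\le l\le c),\qquad \mathbb E\sum_i\big(L_{ii}^{(l)}-3\varepsilon^2\big)_+\le X\quad(1\le l\le c).$$

*Proof.* Write $x=x^{(l)}$. Fix an order of $A$ and put
$$\mu_i=\mathbb E[x_i\mid x_{\prec i},\omega,\Pi,R],\qquad\bar\mu_i=\mathbb E[x_i\mid x_{\prec i},\omega,\Pi].$$
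The tuple consisting of $\omega$, $R$, and the other parties' inputs and coins is independent of $x$. Together with the at most $M$ bits sent by the holder of $x$, it determines $\Pi$. Hence $I(x;\omega,\Pi,R)\le M\ln2$. By (1) and the chain rule,
$$\sum_i\mathbb E\mu_i^2\le2M\ln2,\qquad\sum_i\mathbb E(\mu_i-\bar\mu_i)^2\le2I(x;R\mid\omega,\Pi)\le2T\ln2.$$
Averaging over the order, Lemma 3(c) gives $\mathbb E\operatorname{tr}L^{(l)}\le8M\ln2\le6M$.

For $l\ge1$, Lemma 1 and (6) give $\mathbb E(|\bar\mu_i|-\varepsilon/2)_+\le\delta$. Moreover,
$$4\mu_i^2\le3\varepsilon^2+12(|\bar\mu_i|-\varepsilon/2)_++12(\mu_i-\bar\mu_i)^2.$$
By Lemma 3(c), the second quantity in the statement is at most $12N\delta+24T\ln2\le12+17T$. It is also at most $\mathbb E\operatorname{tr}L^{(l)}$. $\square$

**First Bound.** Apply Theorem 4 with all $\tau_i=\infty$. In the product $K_{ii}^{(j)}$, single out the factor $L_{ii}^{(0)}$ if $j\ne0$, and the factor $L_{ii}^{(1)}$ if $j=0$. The other $c-1$ factors belong to groups $l\ge1$. Truncate them at $3\varepsilon^2$, one at a time. All factors are at most $2$, so truncating $L_{ii}^{(l)}$ lowers the product by at most $2^{c-1}(L_{ii}^{(l)}-3\varepsilon^2)_+$.

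Lemma 6 now gives $\mathbb ED\lesssim\varepsilon^{2(c-1)}M+X$. By (7),
$$\Lambda\lesssim\varepsilon^{c-1}\sqrt M+\sqrt X.\tag{8}$$

**Second Bound.** We next show that
$$\Lambda\lesssim1+\varepsilon^{c-1}\sqrt M+\varepsilon Y,\qquad Y=\begin{cases}\sqrt{XM},&c=2,\\X,&c\ge3.\end{cases}\tag{9}$$
The idea is to remove a coordinate as soon as more is known about it than privacy alone would allow.

*Step 1: slowing down the transcript.* Suppose that the next bit of $\Pi$ equals $1$ with conditional probability $p\in(0,1)$, and that the sender's posterior becomes $\nu'$ on $1$ and $\nu''$ on $0$. Consider the nearest-neighbor martingale on a finite grid in $[0,1]$ containing $0,p,1$, started at $p$ and absorbed at the endpoints. Using fresh randomness, sample its path conditioned on ending at the value of the bit, and reveal this path one step at a time.

When the walk is at $p'$, the sender's posterior is $p'\nu'+(1-p')\nu''$, and the other posteriors have not changed. The walk ends almost surely. So Theorem 4 still applies, with the same final posteriors. Since $L$ is uniformly continuous in $\nu$, a fine enough grid ensures that no $L_{ii}^{(l)}$ changes by more than $\varepsilon^2$ in one step.

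*Step 2: removing coordinates.* Let $\tau_i$ be the first time at which $L_{ii}^{(l)}>4\varepsilon^2$ for some $l\ge1$. Then
$$L_{ii}^{(l)}(\tau_i)\le5\varepsilon^2\qquad(1\le l\le c).\tag{10}$$
Both $L_{ii}^{(l)}$ and $(L_{ii}^{(l)}-3\varepsilon^2)_+$ are bounded submartingales. Optional stopping and Lemma 6 give
$$\mathbb E\sum_iL_{ii}^{(l)}(\tau_i)\le6M\quad(0\le l\le c),\qquad\varepsilon^2\,\mathbb E|H|\le cX.\tag{11}$$

*Step 3: coordinates outside $H$.* Singling out one factor as before, (10) and (11) give $\mathbb ED\lesssim\varepsilon^{2(c-1)}M$. Also,
$$\mathbb E\sum_{i\in H}\sqrt{K_{ii}(\tau_i)}\lesssim\varepsilon^c\,\mathbb E\sum_{i\in H}\sqrt{L_{ii}^{(0)}(\tau_i)}.$$
For $c=2$, Cauchy–Schwarz bounds the right side by $\varepsilon^2\sqrt{6M\,\mathbb E|H|}\lesssim\varepsilon Y$. For $c\ge3$, it is at most $\sqrt2\,\varepsilon^3\,\mathbb E|H|\lesssim\varepsilon Y$. Theorem 4 yields
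$$\mathbb E\Big|\sum_{i\notin H}\prod_la_i^{(l)}\Big|\lesssim\varepsilon^{c-1}\sqrt M+\varepsilon Y.\tag{12}$$

*Step 4: coordinates in $H$.* Let $H'=\{i:|a_i^{(2)}|>2\varepsilon\}$. Lemma 3(a) shows that $H'\subseteq H$. On $H\setminus H'$, the factor $a_i^{(2)}$ is small. On $H'$, we obtain a small factor by averaging over $R_1$.

Indeed, $H'$ and all $a^{(l)}$ with $l\ne1$ are functions of $V_1$. Put $b_i=\mathbb E[a_i^{(1)}\mid V_1]=\mathbb E[x_i^{(1)}\mid V_1]$. Then
$$\mathbb E\Big[\sum_{i\in H'}\prod_la_i^{(l)}\ \Big|\ V_1\Big]=\sum_{i\in H'}b_i\prod_{l\ne1}a_i^{(l)}.$$
By (6) and Lemma 1, $\mathbb E(|b_i|-\varepsilon/2)_+\le\delta$. Since $V_1$ contains $(\omega,\Pi)$,
$$\mathbb E\Big|\mathbb E\Big[\sum_{i\in H}\prod_la_i^{(l)}\ \Big|\ \omega,\Pi\Big]\Big|\le N\delta+2\varepsilon\,\mathbb E\sum_{i\in H}\Big(\prod_{l\ne1}|a_i^{(l)}|+\prod_{l\ne2}|a_i^{(l)}|\Big).\tag{13}$$
Lemma 3(a), Lemma 6 and (11) give
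$$\mathbb E\sum_{i\in H}(a_i^{(l)})^2\le3\varepsilon^2\,\mathbb E|H|+X\lesssim X\quad(l\ge1),\qquad\mathbb E\sum_i(a_i^{(0)})^2\le6M.$$
If $c\ge3$, each product on the right of (13) contains two factors with $l\ge1$, and its other factors are at most one. If $c=2$, it consists of one such factor and $|a_i^{(0)}|$. In both cases, Cauchy–Schwarz bounds (13) by $1+O(\varepsilon Y)$. Together with (7) and (12), this proves (9).

**Proof of the Lower Bound in Theorem 2.** Since $X\le17(t+1)$, inequalities (8) and (9) give $\Lambda\lesssim F$. A protocol with error $\alpha$ also has error $\alpha'=\max\{\alpha,\sqrt{3/N}\}$. If $\alpha'\le2^{-c-1}/12$, Lemma 5 gives $1/\alpha'\lesssim F$. Otherwise the same bound holds because $F\ge1$.

Finally, $F\le3\sqrt M$. For $N\ge\lambda_cM$ with $\lambda_c$ large enough, this excludes $\alpha'=\sqrt{3/N}$. Hence $\alpha=\alpha'\gtrsim1/F$. $\square$

### 4.3 Our Protocols

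We give three protocols with a common collection phase. RR and COUNT are assembled from known components, and BUCKET is new. The output $0$ has error $1$, so we need to attain a term of $F$ only when it exceeds a large constant.

#### 4.3.1 Data Collection Phase

Let $m=\lfloor M/c\rfloor$, and let $\psi:U\to\{1,\ldots,N\}$ be a public uniformly random function. Each DH forms a vector of $m$ signs. Entry $i$ is a private uniform sign if the DH has an element with $\psi(e)=i$, and is $+1$ otherwise. The DH splits this vector into $c$ uniformly random shares whose entrywise product is the vector, and sends one share to each CP. This encoding of OR by random parities is used, for example, in [14].

CP $l$ multiplies its shares to obtain $u^{(l)}\in\{\pm1\}^m$. Call cell $i$ *occupied* if an element of the union hashes to it. Given $\psi$, the signs $v_i=\prod_lu_i^{(l)}$ are independent. They are uniform on occupied cells and equal to $+1$ elsewhere. A cell is empty with probability $p(n)=(1-1/N)^n\ge1/4$.

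Consider the coalition of everyone except DH $j$ and CP $l$. Its view of this phase is independent of $S_j$. With that view and the private signs fixed, changing one element of $S_j$ changes at most one entry of $u^{(l)}$. It therefore suffices to make the next phase $(\varepsilon,0)$-differentially private in each entry of $u^{(l)}$, against the other CPs.

#### 4.3.2 Data Aggregation Phase

**Secure Noisy Count.** Suppose that CP $l$ holds $y^{(l)}\in\{\pm1\}^k$, and let $Z$ count the positions where $\prod_ly_i^{(l)}=1$. Given $0<\gamma\le1$, each CP draws an integer $\eta_l$ with $P(\eta_l=z)\propto e^{-\gamma|z|}$. Let $\eta=\sum_l\eta_l$, and let $q$ be the power of two in $[4k,8k)$.

The CPs securely compute $(Z+\eta)\bmod q$. Products of signs are XORs, and a tree of binary adders uses $O(k)$ AND gates. So this takes $O(k)$ dealt bits. Because of $\eta_l$, the other CPs' view is $(\gamma,0)$-differentially private in each entry of $y^{(l)}$.

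Let $\hat Z$ be the representative of the result in $(k/2-q/2,\ k/2+q/2]$. If $|\eta|\le k$, then $\hat Z=Z+\eta$. In all cases $|\hat Z-Z|\le5k$. Hence $|\hat Z-Z|\le5|\eta|$ and $\mathbb E(\hat Z-Z)^2=O(\gamma^{-2})$.

**Protocol RR (no preparation).** Each CP $l\ge2$ flips every entry of $u^{(l)}$ independently with probability $1/(1+e^\varepsilon)$ and sends the result to CP 1. CP 1 multiplies these vectors with its own and counts the entries equal to $+1$. To this count $Z$ it adds one noise variable as above, with $\gamma=\varepsilon$, obtaining $\hat Z$. The flips protect CPs $2,\ldots,c$, and the noise protects CP 1. Here we set $k=m$.

**Protocol COUNT.** Choose $k\le m$ with $k=\Theta(t)$, small enough that the secure noisy count needs at most $T$ dealt bits. Run it on the first $k$ cells with $\gamma=\varepsilon$. This is a Boolean, single-level version of DP-DICE.

**Protocol BUCKET ($c=2$).** With the same $k$, form $k$ disjoint buckets of $b=\lfloor m/k\rfloor$ cells, and put $\theta=1/\sqrt b$. Each bucket $B$ receives an independent public phase $\phi_B$, uniform on $\{0,\pi/2\}$. CP $l$ counts the number $W_B^{(l)}$ of its entries in $B$ that equal $-1$. It then privately draws a sign $y_B^{(l)}$ with mean
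$$\cos\big(\theta W_B^{(l)}+\phi_B\big).$$
The CPs run the secure noisy count on these $k$ signs, with $\gamma=\min\{1,\varepsilon\sqrt b\}$.

Although $\gamma$ may exceed $\varepsilon$, the protocol is $(\varepsilon,0)$-differentially private. Changing one entry of $u^{(l)}$ changes one probability $P(y_B^{(l)}=1)$, by at most $\theta/2$. Fix the other signs. Then the other CP's view is a mixture of two laws whose likelihood ratio lies in $[e^{-\gamma},e^\gamma]$. Changing the mixing weight by at most $\theta/2$ multiplies any probability by at most
$$1+\tfrac\theta2(e^\gamma-1)\le1+\theta\gamma\le e^\varepsilon.$$

#### 4.3.3 Error Analysis

In each protocol, $Z$ is a sum of $k$ indicators that are independent given $\psi$. As the formulas below show, their conditional means are nonincreasing functions of the occupancies of disjoint sets of cells. Such functions have nonpositive covariances, by negative association of balls in bins [18]. Hence $\operatorname{Var}Z\le k$.

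Let $g(n)=\mathbb EZ$. CP 1 outputs the $\hat n\in\{0,\ldots,N\}$ for which $g(\hat n)$ is closest to $\hat Z$. If $g(n)-g(n+1)\ge\Delta/N$ for $0\le n<N$, Chebyshev's inequality gives error
$$\alpha=O\big((\sqrt k+1/\gamma)/\Delta\big).\tag{14}$$

**RR.** An indicator has conditional mean $\frac12$ on an occupied cell and $\frac12(1+\tanh^{c-1}(\varepsilon/2))$ on an empty one. Since $p(n)-p(n+1)\ge1/(4N)$, we have $\Delta=\Omega(\varepsilon^{c-1}m)$. We may assume $\varepsilon^{c-1}\sqrt m\ge1$, so that $\sqrt m\ge1/\varepsilon$. Then (14) gives $1/\alpha\gtrsim\varepsilon^{c-1}\sqrt M$.

**COUNT.** The conditional means are $\frac12$ and $1$. Thus $\Delta=\Omega(k)$ and $1/\alpha\gtrsim\min\{\sqrt t,\varepsilon t\}$.

**BUCKET.** Averaging over the phase,
$$\mathbb E\big[y_B^{(1)}y_B^{(2)}\mid u^{(1)},u^{(2)}\big]=\tfrac12\cos\big(\theta(W_B^{(1)}-W_B^{(2)})\big).$$
The vector $u^{(1)}$ is uniform and independent of $(\psi,v)$. Given $v$, the difference $W_B^{(1)}-W_B^{(2)}$ is therefore a sum of independent uniform signs, one for each $i\in B$ with $v_i=-1$. If $B$ has $o_B$ occupied cells, it follows that
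$$\mathbb E\big[y_B^{(1)}y_B^{(2)}\mid\psi\big]=\tfrac12r^{o_B},\qquad r=\frac{1+\cos\theta}2.$$
Since $1/(\pi^2b)\le1-r\le1/(4b)$, we have $r^{o_B}\ge3/4$. A new element increases $o_B$ with probability $(b-o_B)/N$. Thus
$$g(n)-g(n+1)=\frac k4\,\mathbb E\Big[r^{o_B}(1-r)\frac{b-o_B}N\Big]\ge\frac{3k\,p(n)}{16\pi^2N}.$$
So $\Delta=\Omega(k)$, and (14) gives
$$1/\alpha\gtrsim\min\{\sqrt k,\ \varepsilon k\sqrt b\}\gtrsim\min\{\sqrt t,\ \varepsilon\sqrt{tM}\}.$$

Taking the best applicable protocol proves the upper bound in Theorem 2. $\square$

## 5 Evaluation

Our comparison is analytical. The hidden constants are exponential in $c$, so we make no numerical claim about a particular deployment. The table gives the order of the costs for error $\alpha$. For DP-DICE we fix $d$ and omit factors polynomial in $w$, the bit length of the field, and $\log(1/\delta)$.

| Protocol | CPs | Upload $M$ | Preparation $T$ |
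|---|---|---|---|
| DP-DICE [1], COUNT | $c\ge2$ | $\alpha^{-2}+(\alpha\varepsilon)^{-1}$ | $\alpha^{-2}+(\alpha\varepsilon)^{-1}$ |
| RR | $c\ge2$ | $\alpha^{-2}\varepsilon^{-2(c-1)}$ | $0$ |
| BUCKET, $\varepsilon\le\alpha$ | $c=2$ | $(\alpha\varepsilon)^{-2}/T$ | from $\alpha^{-2}$ to $(\alpha\varepsilon)^{-1}$ |

Below we assume the hypotheses of Theorem 2 and that $\alpha$ is smaller than a constant depending on $c$.

**DP-DICE vs. the Lower Bound.** For $c\ge3$, Theorem 2 forces
$$M\gtrsim\alpha^{-2}\varepsilon^{-2(c-1)}\qquad\text{or}\qquad\min\{M,T\}\gtrsim\alpha^{-2}+(\alpha\varepsilon)^{-1}.$$
Until the upload is large enough to dispense with preparation altogether, only the factors omitted from the table can be saved. With five CPs, the default in [1], that threshold is of order $\alpha^{-2}\varepsilon^{-8}$.

**Two CPs vs. Three CPs.** Let $\varepsilon\le\alpha$ and allow an upload of order $\varepsilon^{-2}$. Two CPs then need $\Theta(\alpha^{-2})$ dealt bits, whereas three need $\Theta((\alpha\varepsilon)^{-1})$. With two CPs, the dependence of the offline cost on $\varepsilon$ disappears.

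**Large vs. Smaller Coalitions.** Suppose that we only know $h\le(d-1)/c'$ for some $2\le c'\le c$. Merging the CPs into $c'$ parties gives the lower bound with $c'$ in place of $c$. In particular, for $c\ge3$, a guarantee that $\lfloor(d-1)/3\rfloor$ DHs stay outside the coalition still leaves $T\gtrsim\alpha^{-2}+(\alpha\varepsilon)^{-1}$ unless $M\gtrsim\alpha^{-2}\varepsilon^{-4}$.

## 6 Related Work

**PDCE Protocols.** Hu et al. [2] and Wang et al. [1] evaluate sketches inside SPDZ. Pagh and Stausholm [15] and Hehir et al. [16] instead randomize the sketch itself, and Balcer et al. [14] count distinct elements through noisy parities. COUNT follows the first approach and RR the second. BUCKET borrows its cosine from the random features of Rahimi and Recht [17], and its privacy calculation is the usual one for amplification by subsampling.

**Lower Bounds.** The closest work is that of McGregor et al. [4], who bound the information revealed by private two-party protocols, and of Hadar et al. [5], who bound two-party correlation estimation in terms of that information. Adding $R$ to the transcript in their arguments leads to a bound of the form $\varepsilon^2N+T\gtrsim\alpha^{-2}$. This is vacuous for large $N$, and it captures neither the role of $c$ nor the term $(\alpha\varepsilon)^{-1}$.

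Kairouz et al. [19] prove randomized response optimal when each party holds one bit, and observe that interaction can help for longer inputs. Cheu and Yan [20] prove sample lower bounds for multi-server protocols. Winkler and Wullschleger [6] bound the correlated randomness needed for secure function evaluation. Haitner et al. [21, 22] show that accurate, computationally private inner products imply key agreement and oblivious transfer. Those results identify a necessary primitive, while ours measures the amount of correlated randomness consumed.

**Borrowed Techniques.** Grouping parties is the classical partition argument [12]. The shift of the correlation to zero in Lemma 5 follows [5]. Separately concave potentials for interactive protocols appear in the work of Ma and Ishwar [10], and revealing a bit in small steps is standard in information complexity [13]. The random-subset calculation in Lemma 3(c) is the known relation between dropout and ridge regression [11]. To our knowledge, the potential of Theorem 4 and its use with adaptively removed coordinates are new.

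## 7 Conclusion and Future Work

We determined the optimal error of PDCE as a function of upload and offline preparation, up to factors depending on the number of CPs, for information-theoretic protocols with colluding parties and a large public cardinality bound. With at least three CPs, the offline cost of DP-DICE has the right dependence on $\alpha$ and $\varepsilon$ unless uploads reach the size needed by randomized response. With two CPs it can be reduced, and BUCKET does so optimally.

Several questions remain. We have not determined the trade-off for $d\le c$ or for $h>(d-1)/c$, nor how much of the factor $w$ is necessary when no cardinality bound is known. Our protocols do not resist deviating CPs. Finally, $T$ counts the correlated randomness that the online phase consumes. The lower bound does not address the cost of generating it under computational assumptions, or protocols whose online privacy rests on such assumptions.
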